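# How much explained variation can be certified when the design covariance is unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian linear model with $n$ observations and $p=n^{1+\varsigma}$ covariates of unknown covariance. Verzelen and Gassiat showed that the proportion of explained variation $\eta$ cannot be consistently estimated. We ask how much of it can still be proved to be present. We construct a lower confidence bound that is valid in finite samples for every covariance matrix. If the true covariance is well conditioned and $\frac1{2m+2}<\varsigma<\frac1{2m}$, this bound reaches the population $R^2$ of partial least squares with $m$ components. No valid rotation-invariant bound does better at any such parameter, and the second-order terms match up to constants. In particular, a fixed positive fraction can be certified when $p\ll n^{3/2}$ but not when $p\gg n^{3/2}$, although the signal remains detectable while $p\ll n^2$. We also determine, parameter by parameter, the optimal length of two-sided confidence intervals.

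## 1 Introduction

### 1.1 Motivations

We observe $n$ independent pairs
$$y_i=x_i\beta+\epsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),$$
where $x_i\in\mathbb R^p$ is a row vector independent of $\epsilon_i$. The data are stacked in $(Y,X)$. The parameter $\vartheta=(\beta,\sigma,\Sigma)$ is unknown, with $\sigma>0$ and $\Sigma$ invertible. Writing $v=\operatorname{Var}(y_1)$, the proportion of explained variation is
$$\eta=\beta^T\Sigma\beta/v .$$
In genetics, $\eta$ is the heritability captured by the markers.

For known $\Sigma$ and $p\ge n$, one can estimate $\eta$ at the rate $\sqrt p/n$ without any sparsity [4, 17]. For unknown $\Sigma$, Verzelen and Gassiat [17] proved that consistency fails once $p$ is polynomially larger than $n$, even if the eigenvalues of $\Sigma$ stay away from zero and infinity.

The debate on missing heritability that motivates their paper rests on a one-sided claim: the markers explain *at least* a certain fraction of the variance. Their theorem does not rule out such claims. Fix $\alpha\in(0,1/2)$, and call a statistic $L$ an *honest lower bound* if
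$$\mathbb P_\vartheta(L>\eta)\le\alpha\qquad\text{for all }\vartheta .\tag{1}$$
There is no condition on $\Sigma$ in (1). Our question is how large an honest lower bound can be at a given parameter.

One convention is needed, because a procedure could contain a lucky guess of $\beta$ and simply check that guess on the data. Let $\overline{\mathbb P}_\vartheta$ be the law of $(Y,XO)$, where $O$ is an independent, uniformly distributed orthogonal matrix. This is a mixture of the laws with parameters $(O^T\beta,\sigma,O^T\Sigma O)$, which all have the same $\eta$. Our impossibility results are stated under $\overline{\mathbb P}_\vartheta$. A rotation-invariant procedure, such as ours, has the same distribution under $\overline{\mathbb P}_\vartheta$ and $\mathbb P_\vartheta$.

### 1.2 Main results

Let $\gamma=\Sigma\beta$ be the covariance between the covariates and the response. Population partial least squares (PLS) with $m$ components is the best linear predictor with coefficients in $\mathcal K_m=\operatorname{span}(\gamma,\Sigma\gamma,\dots,\Sigma^{m-1}\gamma)$; see [8]. Its $R^2$ and the gain from the last component are
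$$\eta_m=1-\min_{b\in\mathcal K_m}\frac{\mathbb E(y_1-x_1b)^2}{v},\qquad g_m=\eta_m-\eta_{m-1},$$
with $\eta_0=g_0=0$. The sequence $\eta_m$ increases to $\eta$. It equals $\eta$ if $\Sigma$ has at most $m$ distinct eigenvalues. For real $t\ge0$, set
$$\varepsilon_t=n^{-1/2}(p/n)^t .$$

Our first contribution identifies the certifiable part of $\eta$. Suppose that $\varepsilon_m\to0$ and $\varepsilon_{m+1}\to\infty$. At every parameter with a well-conditioned covariance, **the best honest lower bound is $\eta_m+o(1)$** (Corollary 3.2). A single procedure attains this for all $m$. Theorems 2.1 and 3.1 also give the next term.

Our second contribution concerns two-sided intervals that are honest under known eigenvalue bounds. At each parameter, their optimal length is of order
$$1\wedge\min_{m\ge0}\{\eta-\eta_m+\varepsilon_{m+1/2}\}$$
(Theorem 4.1). This answers, for adaptation to the design, a question on adaptive intervals left in [17, Section 5.3].

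**Table 1.** The case where $\Sigma=I_p$ but the statistician does not know it. Here $\eta\in(0,1)$ is fixed and $a>0$ is arbitrarily small.

| Dimension | Best honest lower bound | Shortest honest interval |
|---|---|---|
| $n^{1+a}\le p\ll n^{4/3}$ | $\eta-\Theta(p/n^{3/2})$ | $\Theta(p^{3/2}/n^2)$ |
| $n^{4/3}\ll p\ll n^{3/2}$ | $\eta-\Theta(p/n^{3/2})$ | $\Theta(1)$ |
| $n^{3/2}\ll p\ll n^2$ | $\Theta(n^{3/2}/p)$ | $\Theta(1)$ |

### 1.3 Related work

The closest works are [17] and [12]. Verzelen and Gassiat explain their impossibility theorem by a truncated moment problem for the quantities $\beta^T\Sigma^q\beta$. Kong and Valiant [12] estimate these moments without bias and combine them by polynomial approximation. Given bounds on the spectrum, they reach any fixed accuracy with $n=o(p)$, and they prove corresponding worst-case lower bounds. They also show that, without such bounds, no test separates $\eta=0$ from $\eta=1$ uniformly when $n/p$ is small. The question of Section 1.1 is therefore only meaningful parameter by parameter.

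The lower bounds of [12, 17] concern specially constructed parameters. We need an indistinguishable alternative to an *arbitrary* well-conditioned parameter, whose covariance may have $p$ distinct eigenvalues. This is the main technical step (Proposition 7.1). Its final calculation, a series expansion of a conditional covariance, follows the one in [17].

Confidence intervals for explained variation are available for known $\Sigma$ [10] and for sparse $\beta$ [1]. Recent work on functionals under an unknown covariance [2, 9, 14] concerns $p$ proportional to $n$.

Several ingredients are borrowed:

- One-sided inference on functionals that admit no two-sided inference goes back to Donoho [5].
- The inequality $\eta_m\le\eta$ is the Gauss quadrature bound for $\gamma^T\Sigma^{-1}\gamma$; see [6].
- Our moment estimators are sample-split versions of those in [12].
- We turn them into intervals by the convex hull method of [13].

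To our knowledge, the population PLS value has not previously been identified as an information-theoretic limit.

### 1.4 Notations and organization

For $M\ge1$, $\Xi[M]$ is the set of symmetric matrices with spectrum in $[1/M,M]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The law of $GG^T$, for a standard Gaussian $n\times d$ matrix $G$, is denoted $\mathcal W_n(d)$.

We fix $a\in(0,1/2)$ and $\xi\in(0,1)$. Except in statements of honesty, we assume that
$$p\ge n^{1+a}$$
and that $n$ is large enough. The threshold on $n$ and the constants $C$ depend only on the fixed quantities $a,\alpha,\xi,M$, and on $m,s,M'$ where these appear. They never depend on $p$ or $\vartheta$. Constants may change from line to line, and $\asymp$ means equality up to such constants.

Section 2 constructs the bound and Section 3 establishes its optimality. Section 4 treats two-sided intervals, and Section 5 is a discussion. The proofs are in Sections 6 and 7.

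## 2 An honest lower bound

### 2.1 The spectral measure

Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma$, and define
$$\nu=v^{-1}\sum_j\lambda_j\langle\beta,u_j\rangle^2\,\delta_{\lambda_j}.$$
The mass of $\nu$ is $\eta$. For $q\ge1$, its $q$-th moment is $\mu_q=\gamma^T\Sigma^{q-1}\gamma/v$.

The vectors $b\in\mathcal K_m$ are those for which $\beta-b=\pi(\Sigma)\beta$, where $\pi$ is a polynomial of degree at most $m$ with $\pi(0)=1$. Hence
$$\eta_m=\max_{\deg\pi\le m,\ \pi(0)=1}\int(1-\pi^2)\,d\nu .\tag{2}$$
Since $1-\pi^2$ has no constant term, $\eta_m$ is a function of $\mu_1,\dots,\mu_{2m}$.

### 2.2 The procedure

Put $t_0=v$ and $t_q=v\mu_q$ for $q\ge1$. From $q+1$ disjoint batches of $\ell$ observations, form
$$T_q=\widehat\gamma_0^{\,T}\,\widehat\Sigma_1\cdots\widehat\Sigma_{q-1}\,\widehat\gamma_q\qquad(q\ge1).$$
Here $\widehat\gamma_j$ and $\widehat\Sigma_j$ are the averages of $y_ix_i^T$ and $x_i^Tx_i$ over batch $j$. Let $T_0$ be the average of $y_i^2$ over one batch.

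For each $q\ge0$, set
$$N_q=\big\lceil4\cdot81^{q+1}\log(2^{q+2}/\alpha)\big\rceil,\qquad \ell_q=\Big\lfloor\frac{n}{(q+1)N_q}\Big\rfloor .$$
If $\ell_q\ge1$, split the sample to obtain $N_q$ independent copies of $T_q$ with $\ell=\ell_q$. Let $I_q$ be the closed interval between the smallest and the largest copy. If $\ell_q=0$, let $I_q=\mathbb R$.

A finitely supported measure $\tilde\nu$ on $(0,\infty)$, of mass at most one, is *admissible* if there is a positive $\tilde v\in I_0$ with $\tilde v\int\lambda^q\,d\tilde\nu\in I_q$ for all $q\ge1$. Define
$$\widehat L=\inf\{\text{mass of }\tilde\nu:\ \tilde\nu\text{ admissible}\},$$
with $\widehat L=1$ if no measure is admissible. This statistic is rotation invariant, and its only tuning parameter is $\alpha$.

**Theorem 2.1.**

(i) For all $n$ and $p$, the statistic $\widehat L$ is an honest lower bound.

(ii) Fix $m\ge0$. For every $\vartheta$ with $\Sigma\in\Xi[M]$, with $\mathbb P_\vartheta$-probability at least $1-\xi$,
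$$\widehat L\ \ge\ \eta_m-C\varepsilon_m+\frac1C\Big(g_{m+1}\wedge\frac{g_{m+1}^2}{\varepsilon_{m+1}}\Big).$$

## 3 Optimality at every parameter

**Theorem 3.1.** Fix $m\ge0$. Let $L$ be any honest lower bound, and let $\vartheta$ be any parameter with $\Sigma\in\Xi[M]$. With $\overline{\mathbb P}_\vartheta$-probability at least $1-\alpha-\xi$,
$$L\ \le\ \eta_m-\frac1C(g_m\wedge\varepsilon_m)+C\Big(\frac{g_{m+1}^2}{\varepsilon_{m+1}}+g_{m+1}\sqrt{\frac np}\Big).$$

Since $\xi$ is arbitrary, the two theorems give the following.

**Corollary 3.2.** Suppose that $n\to\infty$, $\varepsilon_m\to0$ and $\varepsilon_{m+1}\to\infty$. For every $t>0$, uniformly over $\vartheta$ with $\Sigma\in\Xi[M]$ and over honest lower bounds $L$,
$$\mathbb P_\vartheta(\widehat L<\eta_m-t)\to0,\qquad \overline{\mathbb P}_\vartheta(L>\eta_m+t)\le\alpha+o(1).$$

The term $\alpha$ cannot be improved, since an honest bound may output $1$ with probability $\alpha$.

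**Remark 3.1 (second order).** Suppose that $g_m\ge\varepsilon_m$ and $g_{m+1}\le\varepsilon_{m+1}$. The term $g_{m+1}\sqrt{n/p}$ is the geometric mean of $\varepsilon_m$ and $g_{m+1}^2/\varepsilon_{m+1}$, so it can be absorbed into the other two terms. The bounds of Theorems 2.1 and 3.1 then both have the form
$$\eta_m-C_1\varepsilon_m+C_2\,g_{m+1}^2/\varepsilon_{m+1},$$
with different positive constants.

**Remark 3.2 (detection without certification).** Let $n^{3/2}\ll p\ll n^2$, and let $\eta$ be bounded away from zero. By (5) below, $g_1\asymp\eta$. The theorems with $m=0$ show that the best honest bound is of order $n^{3/2}/p$. The data establish that $\eta>0$, but the fraction that they certify tends to zero.

The idea behind Theorem 3.1 is as follows. Let $e_1,e_2,\dots$ be the orthonormalized Krylov vectors. The covariance of $(y_1,x_1e_1,x_1e_2,\dots)$ is tridiagonal, so these variables form a chain attached to the response. Now add independent noise of variance $\Lambda$ to the covariates in the direction $e_{m+1}$. For large $\Lambda$, everything beyond the first $m$ links becomes useless for prediction, and $\eta$ falls almost to $\eta_m$. The moments $\mu_1,\dots,\mu_{2m+1}$ do not change, and we prove that the data cannot reveal the added noise.

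## 4 Two-sided intervals

Fix $M'>M$. Call an interval *honest over* $\Xi[M']$ if it covers $\eta$ with probability at least $1-\alpha$ whenever $\Sigma\in\Xi[M']$. Let $\widehat I$ be the convex hull of the masses of the admissible measures supported in $[1/M',M']$. An empty interval has length zero. Define
$$\ell^*(\vartheta)=1\wedge\min_{m\ge0}\{\eta-\eta_m+\varepsilon_{m+1/2}\}.$$

**Theorem 4.1.** Let $\vartheta$ be any parameter with $\Sigma\in\Xi[M]$.

(i) The interval $\widehat I$ is honest over $\Xi[M']$. Its length is at most $C\ell^*(\vartheta)$ with $\mathbb P_\vartheta$-probability at least $1-\xi$.

(ii) If $\eta\in[a,1-a]$, every interval that is honest over $\Xi[M']$ has length at least $\ell^*(\vartheta)/C$ with $\overline{\mathbb P}_\vartheta$-probability at least $1-2\alpha-\xi$.

## 5 Discussion and extensions

### 5.1 Certification and prediction

The bound $\widehat L$ proves that a good predictor exists, although the data do not identify one. To see this, let $\Sigma\in\Xi[M]$ and $v=1$, and let $\Pi$ be the projection on the row space of $X$. Then
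$$\|\Pi\gamma\|^2\le\|X\gamma\|^2/\lambda_{\min}(XX^T)=O_P(n/p).$$
Given $(Y,X,XO)$, the vector $O^T(\gamma-\Pi\gamma)$ is uniform on a sphere in a space of dimension $p-n$. So $\langle O^T\gamma,\widehat b\rangle^2=O_P(n/p)$ for any unit vector $\widehat b$ computed from $(Y,XO)$. Under $\overline{\mathbb P}_\vartheta$, every fitted linear predictor, including sample PLS, therefore has squared out-of-sample correlation $O_P(n/p)$ with the response.

### 5.2 Limitations

The numbers $N_q$ secure (1) for every $\Sigma$, but they are far too large for practical use. In the critical windows $\varepsilon_m\asymp1$, our results do not give an exact limit. Finally, only honesty is proved for arbitrary $\Sigma$. The certifiable fraction under rapidly decaying spectra remains open.

## 6 Proofs of the positive results

### 6.1 The moment estimators

**Lemma 6.1.** For every $\vartheta$ and $q\ge0$, we have $\mathbb ET_q=t_q$ and
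$$\operatorname{Var}(T_q)\le\frac2\ell\,v^2\|\Sigma\|^{2q}\Big(2+\frac{2p}\ell\Big)^q .$$
Moreover, both $\mathbb P(T_q\ge t_q)$ and $\mathbb P(T_q\le t_q)$ are at least $81^{-q-1}/4$.

*Proof.* Unbiasedness follows from the independence of the batches. The variance bound is immediate for $q=0$. For $q\ge1$, we may assume by homogeneity that $v=\|\Sigma\|=1$, so that $\|\gamma\|\le1$.

If the centered scalar $\zeta$ is jointly Gaussian with $x_1$, then
$$\operatorname{Cov}(\zeta x_1^T)=\mathbb E[\zeta^2]\,\Sigma+\mathbb E[\zeta x_1^T]\,\mathbb E[\zeta x_1]\preceq2\,\mathbb E[\zeta^2]\,\Sigma .$$
Define $U_1=\widehat\gamma_q$ and $U_{j+1}=\widehat\Sigma_{q-j}U_j$. Define also $s_1=2/\ell$ and $s_{j+1}=s_j+2(1+ps_j)/\ell$. We claim that $\operatorname{Cov}(U_j)\preceq s_j\Sigma$.

The claim holds for $j=1$. If it holds for $j$, then $\mathbb E[U_j^T\Sigma U_j]\le1+ps_j$. Conditioning on $U_j$ gives
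$$\operatorname{Cov}(U_{j+1})\preceq s_j\Sigma^3+\tfrac2\ell(1+ps_j)\Sigma\preceq s_{j+1}\Sigma .$$
The same conditioning gives $\operatorname{Var}(\widehat\gamma_0^TU_q)\le s_{q+1}$. The variance bound follows from $s_{j+1}\le(2+2p/\ell)s_j$.

Finally, $F=T_q-t_q$ is a centered Gaussian polynomial of degree at most $2q+2$. By (A1), $\|F\|_{L^4}\le3^{q+1}\|F\|_{L^2}$. Hölder's inequality then yields $\|F\|_{L^1}\ge9^{-q-1}\|F\|_{L^2}$. On the other hand,
$$\tfrac12\|F\|_{L^1}=\mathbb EF_+\le\|F\|_{L^2}\,\mathbb P(F\ge0)^{1/2}.$$
The same holds for $-F$, which proves the last assertion. ∎

Fix an integer $Q$, and suppose that $\Sigma\in\Xi[M]$. For $q\le Q$ we have $\ell_q\asymp n$. By Chebyshev's inequality, with probability at least $1-\xi$, all copies of $T_0,\dots,T_Q$ satisfy $|T_q-t_q|\le Cv\varepsilon_{q/2}$.

On this event, any $\tilde v\in I_0$ satisfies $|\tilde v/v-1|\le C\varepsilon_0\le1/2$. Since $\mu_q\le M^q$, every admissible $\tilde\nu$ then satisfies
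$$\Big|\int\lambda^q\,d(\tilde\nu-\nu)\Big|\le C\varepsilon_{q/2},\qquad1\le q\le Q.\tag{3}$$

### 6.2 Proof of Theorem 2.1

By Lemma 6.1 and the choice of $N_q$, we have $\mathbb P(t_q\notin I_q)\le\alpha2^{-q-1}$. So $\nu$ is admissible with probability at least $1-\alpha$. This proves (i), and also the honesty of $\widehat I$.

For (ii), we first choose a maximizer $\pi_m$ in (2) with bounded coefficients. If $\nu$ has at most $m$ atoms $\theta_i$, take $\pi_m(\lambda)=\prod_i(1-\lambda/\theta_i)$. Otherwise, the first-order conditions show that $\pi_m$ is an orthogonal polynomial of degree $m$ for $\lambda\,d\nu$. It then has the same product form, with roots in $[1/M,M]$. In both cases its coefficients are bounded by $(1+M)^m$.

For $h\in[0,1]$, let $\pi=(1-h)\pi_m+h\pi_{m+1}$. By concavity,
$$\int(1-\pi^2)\,d\nu\ge\eta_m+hg_{m+1}.$$
The coefficients of $\pi^2$ are $O(1)$ up to degree $2m$, $O(h)$ in degree $2m+1$, and $O(h^2)$ in degree $2m+2$. Also $2h\varepsilon_{m+1/2}\le\varepsilon_m+h^2\varepsilon_{m+1}$. On the event (3) with $Q=2m+2$, every admissible $\tilde\nu$ therefore has mass at least
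$$\int(1-\pi^2)\,d\tilde\nu\ \ge\ \eta_m+hg_{m+1}-C\varepsilon_m-Ch^2\varepsilon_{m+1}.$$
Taking $h=1\wedge\{g_{m+1}/(2C\varepsilon_{m+1})\}$ gives (ii). If no measure is admissible, then $\widehat L=1\ge\eta_{m+1}$, and (ii) holds as well. ∎

### 6.3 Proof of Theorem 4.1(i)

Only the indices $m\le1/(2a)$ matter, since $\varepsilon_{m+1/2}\ge1$ for the others. Work on the event (3) with $Q=\lceil1/a\rceil+1$. Let $\tilde\nu$ be admissible and supported in $[1/M',M']$. Its mass is
$$\int(1-\pi_m^2)\,d\tilde\nu+\int\pi_m^2\,d\tilde\nu .$$
The first integral is within $C\varepsilon_m$ of $\eta_m$. The second satisfies
$$0\le\int\pi_m^2\,d\tilde\nu\le M'\int\lambda\pi_m^2\,d\tilde\nu\le M'M(\eta-\eta_m)+C\varepsilon_{m+1/2}.$$
Thus $\widehat I\subset[0,1]$ has length at most $C(\eta-\eta_m+\varepsilon_{m+1/2})$ for each such $m$. ∎

## 7 Proofs of the impossibility results

### 7.1 General arguments

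We rescale the response so that $v=1$, and we put $\rho=\sqrt{n/p}$. Note that $\sqrt n\,\rho^{2t}=1/\varepsilon_t$.

An orthonormal change of basis does not affect $\overline{\mathbb P}_\vartheta$. By Householder tridiagonalization, we may therefore assume that $\gamma=b_1e_1$ and that $\Sigma=J$ is tridiagonal. Write $b_j=J_{j-1,j}\ge0$ for $j\ge2$, and $B_m=b_1^2\cdots b_m^2$. Let $J_m$ be the leading $m\times m$ block of $J$, and let $J_{>m}$ be the complementary diagonal block. Both belong to $\Xi[M]$, and $b_1^2\le M$. We have
$$\eta=b_1^2(J^{-1})_{11},\qquad\eta_m=b_1^2(J_m^{-1})_{11}.$$
Indeed, $\mathcal K_m=\operatorname{span}(e_1,\dots,e_m)$ if $B_m\ne0$. If $B_m=0$, both sides of the second identity equal $\eta$.

The cofactor formula gives $b_1^2(J_m^{-1})_{1m}^2=B_m/(\det J_m)^2$. Block inversion then yields
$$\eta=\eta_m+\frac{B_{m+1}}{(\det J_m)^2}\,(J^{-1})_{m+1,m+1},\tag{4}$$
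where $\det J_0=1$. This identity holds for every positive definite tridiagonal matrix. Applying it to $J$ and to $J_{m+1}$, we obtain
$$\eta-\eta_m\asymp B_{m+1}\asymp g_{m+1}.\tag{5}$$

The next proposition compares $\vartheta$ with a modification of the first entries of $J$.

**Proposition 7.1.** Fix $s\ge1$, and let $r=s+\lceil1/a\rceil$. Let $\vartheta'$ be a parameter with the same $v$ and $\gamma$ as $\vartheta$. Assume that its covariance $J'$ is tridiagonal and agrees with $J$ outside the leading $s\times s$ block. Put
$$\tau=M\vee\|J'\|,\qquad D_q=b_1^2\,\big|\big((J_r')^{q-1}-J_r^{\,q-1}\big)_{11}\big| .$$
If $\tau\rho\le1/C$, then
$$\|\overline{\mathbb P}_\vartheta-\overline{\mathbb P}_{\vartheta'}\|_{TV}\le C\Big[\sqrt n\sum_{q\ge2}(C\rho)^qD_q+\tau\rho+e^{-n/7}\Big].$$

For $q\le2r$, the number $D_q$ is the absolute difference of the $q$-th spectral moments. To bound it, we expand $(J_r^{\,q-1})_{11}$ as a sum over closed walks of length $q-1$ from the vertex $1$. The walks take place on the path $\{1,\dots,r\}$, with edge weights $b_j$ and loop weights $J_{jj}$.

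### 7.2 Proof of Theorem 3.1

Let $\omega\in(0,1)$ be a small constant. Until it is fixed, the constants $C$ do not depend on it. With the convention $1/0=\infty$, set
$$\delta=\omega\Big(1\wedge\frac{\varepsilon_m}{g_m}\Big),\qquad\Lambda=\omega\Big(\frac{\varepsilon_{m+1}}{g_{m+1}}\wedge\frac1\rho\Big),\qquad J'=J+\delta e_me_m^T+\Lambda e_{m+1}e_{m+1}^T .$$
All terms involving $\delta$ are omitted when $m=0$. Since $J'\succeq J$, the triple $(v,\gamma,J')$ defines a parameter $\vartheta'$, with $\eta'\le\eta<1$.

*The value of $\eta'$.* The Sherman–Morrison formula gives $(J'^{-1})_{m+1,m+1}\le1/\Lambda$. It also gives
$$\eta'_m=\eta_m-\frac{\delta B_m}{(\det J_m)^2\,\{1+\delta(J_m^{-1})_{mm}\}}\le\eta_m-\frac{\delta g_m}{C}.$$
Since $\det J_m'\ge M^{-m}$, identity (4) for $J'$ and (5) yield
$$\eta'\le\eta_m-\delta g_m/C+Cg_{m+1}/\Lambda.\tag{6}$$

*Indistinguishability.* Regard $\delta$ and $\Lambda$ as the weights of two additional loops. There are at most $4^q$ walks, and only those using an additional loop contribute to $D_q$.

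A walk using the additional loop at $m+1$ crosses each of the first $m$ edges at least twice. Its other $q-2m-2$ steps have weight at most $\tau$. Any other contributing walk uses the additional loop at $m$ and crosses each of the first $m-1$ edges at least twice. Its other $q-2m$ steps have weight at most $M$. By (5),
$$D_q\le C^q\big[\delta g_m\mathbf 1_{q\ge2m}+\Lambda g_{m+1}\tau^{q-2m-2}\mathbf 1_{q\ge2m+2}\big].$$

For large $n$, we have $\tau\rho\le(M+1)\rho+\omega\le2\omega$. Apply Proposition 7.1 with $s=m+1$, and sum the geometric series:
$$\|\overline{\mathbb P}_\vartheta-\overline{\mathbb P}_{\vartheta'}\|_{TV}\le C\Big[\frac{\delta g_m}{\varepsilon_m}+\frac{\Lambda g_{m+1}}{\varepsilon_{m+1}}+\omega+e^{-n/7}\Big]\le C(3\omega+e^{-n/7}).$$
Fix $\omega$ so that this is at most $\xi$ for large $n$.

Honesty gives $\overline{\mathbb P}_{\vartheta'}(L>\eta')\le\alpha$, and hence $\overline{\mathbb P}_\vartheta(L>\eta')\le\alpha+\xi$. Substituting the values of $\delta$ and $\Lambda$ in (6) proves the theorem. ∎

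### 7.3 Proof of Theorem 4.1(ii)

Let $m\ge0$ be the smallest integer with $g_{m+1}\le\varepsilon_{m+3/2}$. Then $m\le1/(2a)$, and $g_{m+1}\asymp\eta-\eta_m$ by (5). If $m\ge1$, we also have $g_m>\varepsilon_{m+1/2}$. If $m=0$, we have $g_1\asymp\eta\ge a$. In either case, some $j\in\{m,m+1\}$ with $j\ge1$ satisfies
$$g_j\wedge\varepsilon_{j+1/2}\ge\ell^*(\vartheta)/C.$$

Let $\delta=\omega(1\wedge\varepsilon_{j+1/2}/g_j)$. Define $J'$ by replacing $b_{j+1}$ with $(b_{j+1}^2+\delta)^{1/2}$, so that $\|J'-J\|\le\sqrt\omega$. For small $\omega$, we have $J'\in\Xi[M']$ and $\eta'\le\eta/(1-M\sqrt\omega)<1$. So $(v,\gamma,J')$ defines a parameter $\vartheta'$.

The Schur complement of $J_j$ decreases when $b_{j+1}^2$ increases. Hence $(J'^{-1})_{j+1,j+1}\ge(J^{-1})_{j+1,j+1}\ge1/M$. By (4) and (5),
$$\eta'-\eta\ge\delta g_j/C\ge\omega\,\ell^*(\vartheta)/C.$$

A closed walk that uses the modified edge crosses it an even number of times. It also crosses each earlier edge at least twice. Therefore $D_q\le C^q\delta g_j\mathbf 1_{q\ge2j+1}$. Proposition 7.1 with $s=j+1$ bounds the total variation distance by $C(\omega+\rho+e^{-n/7})$. This is at most $\xi$ for small $\omega$ and large $n$.

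An honest interval thus contains both $\eta$ and $\eta'$ with $\overline{\mathbb P}_\vartheta$-probability at least $1-2\alpha-\xi$. ∎

### 7.4 Proof of Proposition 7.1

We show that $XX^T$ contains an independent isotropic Wishart summand, whatever the spectrum of $J$. This reduces the proposition to the following lemma.

**Lemma 7.2.** Let $(Z,A)\in\mathbb R^{n\times r}\times\mathbb R^{n\times2}$ have independent centered Gaussian rows with covariance
$$\begin{pmatrix}S&H\\H^T&I_2\end{pmatrix},\qquad S\succ0.$$
Let $W\sim\mathcal W_n(d)$ be independent of $(Z,A)$, and let $\mathbb Q_S$ be the law of $(A,ZZ^T+W)$. Let $S'$ be a second such matrix, with the same $H$. Put $\varrho=\sqrt{n/d}$ and $\bar s=1\vee\|S\|\vee\|S'\|$. There is a constant $C_r$, depending only on $r$, such that if $\bar s\varrho\le1/C_r$, then
$$\|\mathbb Q_S-\mathbb Q_{S'}\|_{TV}\le C_r\Big[\sqrt n\sum_{q\ge2}(20\varrho)^q\big\|H^T(S^{q-1}-S'^{\,q-1})H\big\|_F+\bar s\varrho+e^{-n/7}\Big].$$

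**Step 1: one variable links the first coordinates to the others.** Write a row of $X$ as $(z,u)$, with $z\in\mathbb R^r$, and let $y$ be its response. Under both parameters, $u$ has covariance $J_{>r}$. The only possibly nonzero covariance between $(y,z)$ and $u$ is $\operatorname{Cov}(z_r,u_1)=b_{r+1}$.

Let $w$ be the variable $uJ_{>r}^{-1}e_1$, normalized to have variance one. Then $\mathbb E[(y,z)\mid u]$ is a function of $w$. By Gaussianity, $(y,z)$ and $u$ are independent given $w$. Moreover, $\operatorname{Cov}(y,w)=0$ and $\operatorname{Cov}(z,w)=\bar b\,e_r$, where $\bar b^2\le M$ and $\bar b$ is the same under both parameters.

**Step 2: extraction of a Wishart matrix.** The conditional covariance of $u$ given $w$ is $J_{>r}$ minus a matrix of rank one. By interlacing, it dominates $\Pi_F/M$, where $\Pi_F$ projects on a fixed subspace $F$ of dimension $p-r-1$. After stacking the $n$ rows, we can therefore write
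$$U=U_0+M^{-1/2}G .$$
Here $U_0$ is generated from the vector $\mathbf w\in\mathbb R^n$ with fresh randomness. The matrix $G$ is independent of $(Y,Z,\mathbf w,U_0)$, and its rows are independent standard Gaussian vectors of $F$.

Given $U_0$, choose a subspace $F'\subset F$ of dimension $d=p-r-1-n\ge p/2$ that is orthogonal to the rows of $U_0$. Then
$$UU^T=R+W/M,\qquad R=U(I-\Pi_{F'})U^T,\qquad W=G\Pi_{F'}G^T .$$
Given $(Y,Z,\mathbf w,U_0)$, the matrices $G\Pi_{F'}$ and $G(I-\Pi_{F'})$ are independent. So $W\sim\mathcal W_n(d)$ is independent of $(Y,Z,\mathbf w,R)$. The law of $R$ given $(Y,Z,\mathbf w,W)$ depends only on $\mathbf w$, and it is the same under both parameters.

Now $XX^T=R+(MZZ^T+W)/M$. Also, the law of $XO$ given $(Y,X)$ depends only on $XX^T$. Hence $\overline{\mathbb P}_\vartheta$ and $\overline{\mathbb P}_{\vartheta'}$ are obtained from the two laws of $(Y,\mathbf w,MZZ^T+W)$ by a common Markov kernel. We can therefore apply Lemma 7.2, with $\sqrt M Z$ in place of $Z$ and
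$$A=(Y,\mathbf w),\qquad S=MJ_r,\qquad S'=MJ_r',\qquad H=\sqrt M\,(b_1e_1,\ \bar b\,e_r).$$
We have $\varrho\le\sqrt2\,\rho$ and $\bar s\le M\tau$.

**Step 3: the moments involving $w$ are negligible.** The $(1,1)$ entry of $H^T(S^{q-1}-S'^{\,q-1})H$ has absolute value $M^qD_q$. The other entries are at most $M^{q+1}\|((J_r')^{q-1}-J_r^{\,q-1})e_r\|$ in absolute value.

Let $l=r-s$. By tridiagonality, $(J_r')^ie_r=J_r^{\,i}e_r$ for all $i\le l$. So the last norm vanishes when $q\le l+1$, and otherwise it is at most $2M^l\tau^{q-1-l}$. For small $\tau\rho$, these entries contribute at most
$$C\sqrt n\,\rho^{l+1}\sum_{i\ge1}(C\rho\tau)^i\le C\rho,$$
because $\rho^l\le n^{-al/2}\le n^{-1/2}$. The proposition follows. ∎

### 7.5 Proof of Lemma 7.2

Write $Z=ES^{1/2}$, where $E$ is a standard Gaussian $n\times r$ matrix, and put $K=ZZ^T+W$. Steps 1 and 2 apply equally to $S$ and $S'$.

**Step 1: the law of $K$.** We use the standard second-moment computation for a spiked Wishart matrix, as in [16]. Let $\zeta\sim\mathcal N(0,I_n)$ be independent of $W$, and let $0<t\le\bar s$. Then $W+t\zeta\zeta^T$ has the law of the Gram matrix of $n$ rows drawn from $\mathcal N(0,I_{d+1}+(t-1)\theta\theta^T)$. We may take $\theta$ uniform on the unit sphere.

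Let $\chi^2$ be the chi-square divergence between this mixture and the standard Gaussian law on $n\times(d+1)$ matrices. Let $\psi=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$, so that $\psi^2\sim\mathrm{Beta}(1/2,d/2)$. If $t\le1$, then
$$1+\chi^2=\mathbb E\big(1-(t-1)^2\psi^2\big)^{-n/2}\le\frac{\mathrm B(1/2,(d-n)/2)}{\mathrm B(1/2,d/2)}\le1+C\varrho^2 .$$

If $t>1$, write the matrix as $G+\sqrt{t-1}\,\zeta\theta^T$, with $G$ standard Gaussian. Conditioning on $\|\zeta\|^2\le2n$ changes its law by at most $e^{-n/7}$ in total variation. For the conditioned mixture, (A4) gives
$$1+\chi^2=\mathbb E\exp\big((t-1)\langle\zeta,\zeta'\rangle\psi\big)\le\mathbb E\exp(2nt^2\psi^2)\le(1-4t^2\varrho^2)^{-1/2}.$$

In both cases, the law of $W+t\zeta\zeta^T$ is within $C\bar s\varrho+e^{-n/7}$ of $\mathcal W_n(d+1)$. Diagonalize $S$ and apply this bound $r$ times:
$$\|\mathrm{Law}(K)-\mathcal W_n(d+r)\|_{TV}\le C_r(\bar s\varrho+e^{-n/7}).\tag{7}$$
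Let $\mathcal G=\{\|K/d-I_n\|\le6\varrho\}$. By (7) and (A3), $\mathbb P(\mathcal G^c)$ obeys a bound of the same form.

**Step 2: given $K$, the matrix $E$ is nearly Gaussian.** Put $h=d-n-1$. For an eigenvalue $\kappa$ of $K$, define
$$\phi_\kappa(t)=1-(1-h/\kappa)\,t+(n/\kappa)\,t^2 .$$
On $\mathcal G$, for small $\varrho$, we have $|1-h/\kappa|\le8\varrho$ and $n/\kappa\le2\varrho^2$. So $|\phi_\kappa(t)-1|\le1/2$ for complex $|t|\le1/(20\varrho)$. By Cauchy's estimate,
$$\frac1{\phi_\kappa(t)}=1+\sum_{q\ge1}f_q(\kappa)t^q,\qquad|f_q(\kappa)|\le2(20\varrho)^q.\tag{8}$$

Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $K$. On $\mathcal G$, let $\varphi_K$ be the Gaussian density under which the rows of $E$, in an eigenbasis of $K$, are independent with laws $\mathcal N(0,\phi_{\kappa_i}(S)^{-1})$. Its precision matrix is at least $I/2$, and
$$\nabla\log\varphi_K(E)=-E+ES-hK^{-1}ES-nK^{-1}ES^2 .$$

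By (A3), the true conditional density of $E$ given $K$ is
$$f_K(E)\propto\exp\Big(-\tfrac12\|E\|_F^2+\tfrac12\operatorname{tr}(ESE^T)\Big)\det(K-ESE^T)^{h/2}\,\mathbf 1\{K\succ ESE^T\}.$$
Its square root is compactly supported, and it is $C^1$ because $h>4$. With $W=K-ESE^T$, we have
$$\nabla\log f_K(E)=-E+ES-hW^{-1}ES .$$
Using $W^{-1}=K^{-1}+K^{-1}ESE^TW^{-1}$, we obtain the exact identity
$$\nabla\log\frac{f_K}{\varphi_K}(E)=-K^{-1}ES\,\big(hE^TW^{-1}E-nI_r\big)\,S.\tag{9}$$

Unconditionally, $E$ and $W$ are independent. By (A3), each diagonal entry of $E^TW^{-1}E$ is a ratio $\chi^2_n/\chi^2_{h+2}$ of independent variables. For small $\varrho$, the number $h$ is large and exceeds $n$. So the diagonal entries of $hE^TW^{-1}E-nI_r$ have $L^4$ norm at most $C\sqrt n$. By polarization, so do the other entries.

On $\mathcal G$ we have $\|K^{-1}\|\le2/d$. Combining (A2), (9) and the Cauchy–Schwarz inequality gives
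$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(f_K\,\|\,\varphi_K)\big]\le\frac{4\bar s^4}{d^2}\,\mathbb E\Big[\|E\|_F^2\,\|hE^TW^{-1}E-nI_r\|_F^2\Big]\le C_r(\bar s\varrho)^4.\tag{10}$$

**Step 3: the law of $A$ given $K$.** Put $V=S^{-1/2}H$. Then $A=EV+N$, where $N$ is independent of $(E,W)$ and has independent $\mathcal N(0,I_2-V^TV)$ rows.

On $\mathcal G$, replace $f_K$ by $\varphi_K$. Off $\mathcal G$, replace the conditional law of $A$ by a standard Gaussian law. By Step 1, (10) and Pinsker's inequality, this changes $\mathbb Q_S$ by at most $C_r(\bar s\varrho+e^{-n/7})$ in total variation. Do the same for $\mathbb Q_{S'}$.

After the replacement, on $\mathcal G$, the rows of $A$ in an eigenbasis of $K$ are conditionally independent and centered Gaussian. By (8), their covariances are
$$\Gamma_i=I_2-V^TV+V^T\phi_{\kappa_i}(S)^{-1}V=I_2+\sum_{q\ge1}f_q(\kappa_i)\,H^TS^{q-1}H .$$
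The first expression shows that $\frac23I_2\preceq\Gamma_i\preceq2I_2$. The same holds for the matrices $\Gamma_i'$ associated with $S'$. The Gaussian formula for the Kullback–Leibler divergence and Pinsker's inequality therefore bound the distance between the two conditional laws by
$$C\Big(\sum_{i=1}^n\|\Gamma_i-\Gamma_i'\|_F^2\Big)^{1/2}\le C\sqrt n\sum_{q\ge2}(20\varrho)^q\big\|H^T(S^{q-1}-S'^{\,q-1})H\big\|_F .$$
It remains to add the distance between the two laws of $K$, which is controlled by (7). ∎

## Appendix: Auxiliary results

**(A1) Hypercontractivity** [11]. A polynomial $F$ of degree at most $k$ in Gaussian variables satisfies $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$.

**(A2) Logarithmic Sobolev inequality** [7]. Let $\varphi$ be a Gaussian density with precision matrix at least $I/2$. Let $f$ be a density whose square root is $C^1$ and compactly supported. Then $\mathrm{KL}(f\|\varphi)\le\int\|\nabla\log(f/\varphi)\|^2f$.

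**(A3) Wishart matrices** [3, 15]. Let $W\sim\mathcal W_n(d)$ with $d\ge n$. Its density on positive definite matrices is proportional to $(\det W)^{(d-n-1)/2}e^{-\operatorname{tr}W/2}$. For fixed $x\ne0$, we have $\|x\|^2/(x^TW^{-1}x)\sim\chi^2_{d-n+1}$. With probability at least $1-2e^{-n/2}$, all eigenvalues of $W^{1/2}$ lie within $2\sqrt n$ of $\sqrt d$.

**(A4) Coordinates on the sphere.** If $\psi$ is a coordinate of a uniform unit vector in $\mathbb R^k$, its even moments are at most those of $\mathcal N(0,1/k)$. Hence $\mathbb Ee^{t\psi}\le e^{t^2/(2k)}$ for all real $t$, and $\mathbb Ee^{t\psi^2}\le(1-2t/k)^{-1/2}$ for $0\le t<k/2$.
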